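# Counting the Plays and Constraint Violations Needed to Learn Generalized Nash Equilibria in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games with quadratic costs and individual linear equality constraints, in which the costs are known only through their values. To test her own admissible deviations, a player may have to break the constraints of the others. We determine exactly how many such violations are needed to find the generalized Nash equilibrium (GNE). The number depends only on the constraints. A deterministic procedure attains it, and every randomized procedure needs it on almost every game.

We also count all plays. If the constraints leave $p$ degrees of freedom, $(1/2+o(1))p^2$ plays suffice, and almost every monotone game needs at least $(p+1)(p+2)/2$. Without constraints, this means that the equilibrium cannot be found without identifying the whole game. Monotone games are in this sense the hardest: an open set of non-monotone games is cheaper by a constant factor. Knowing that a game is zero-sum can halve the count.

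## I. Introduction

In a generalized Nash equilibrium problem, the actions open to a player depend on what the others do [2]. In payoff-based learning, the players must find the equilibrium by trying joint actions and observing their costs [3].

Tatarenko and Wey Hacker [1] recently treated such problems without monotonicity and without shared constraints. Their games have quadratic costs, and each player has her own linear equality constraints. They minimize the squared residual of the Karush–Kuhn–Tucker (KKT) system by a four-point random scheme and prove the rate $O(1/t)$. Since the costs are quadratic and are observed exactly, interpolation would also solve the problem after finitely many plays. This leaves open how many plays are necessary.

Individual constraints raise a second question. Under shared constraints, an admissible unilateral deviation from a feasible point is again feasible. Under individual constraints, a deviation admissible for one player can violate the constraints of another. Some infeasible plays are then unavoidable, even if all constraints are public. *How many times must the players break each other's constraints before the equilibrium is known?* To our knowledge, this question has not been studied.

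The closest earlier result is due to Rabin [8]. He showed that solving $p$ linear equations takes $p(p+3)/2$ scalar products of single rows with chosen vectors, which matches the elimination method of Purcell [9]; see also [10]. A play differs from such a product in three ways. It reveals one number per player, it mixes many equations, and it involves coefficients that occur in no equation. Payoff queries in finite games are studied in [4]. Lower bounds for exact function values have recently been proved for convex optimization [5], [6] and for convex and convex–concave problems [7], where the interpolation bound for quadratics is also recorded. Those lower bounds concern orders of growth for approximate solutions. We determine exact counts and leading constants, and allow coupled constraints.

The difficulty is that an equilibrium can be *verified* with $2p$ plays, so counting unknowns does not give a quadratic bound. We use instead that each play is chosen before its outcome is seen. Differentiating this fact with respect to the game shows that a successful procedure has measured a whole triangular array of second derivatives.

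The contributions are the following.

- We give an exact formula for the least number of infeasible plays, for any number of players (Theorem 1). For two players with $m$ generic constraints in total and action dimensions at least $m$, it equals $m(m+5)/2$.
- We show that $p^2/2+O(p^{3/2})$ plays always suffice and that almost every monotone game needs $\binom{p+2}{2}$. Without constraints the latter number is exact (Theorem 2).
- We show that zero-sum games with action dimensions $d_1,d_2$ take asymptotically $(d_1^2+d_2^2)/2$ plays, so the $d_1d_2$ coupling coefficients cost nothing to leading order. We also obtain a constant-factor saving on an open set of non-monotone general-sum games (Theorem 3).

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $\partial_u$ for the derivative along a vector $u$. The space of polynomials of degree at most two on $\mathbb R^N$ is $\mathcal Q$, and $\mathcal Q^*$ is its dual. We use three kinds of elements of $\mathcal Q^*$:
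$$
\mathrm{ev}_y(J)=J(y),\qquad D_{u,x}(J)=\partial_uJ(x),\qquad (u\odot\xi)(J)=\partial_u\partial_\xi J .
$$
A quadratic on a $k$-dimensional affine space is determined by its values at $\binom{k+2}{2}$ suitable points. We call this *interpolation*. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

## II. GNE Problem and Its Reduced Formulation

Player $i\in[n]$ chooses $x^i\in\mathbb R^{d_i}$. The joint action is $x\in\mathbb R^N$, where $N=\sum_i d_i$.

**Assumption 1.** The cost $J_i\in\mathcal Q$ is convex in $x^i$. Player $i$ is subject to $A_ix=b_i$, where $A_i\in\mathbb R^{m_i\times N}$ and $m_i\ge0$.

Stack the constraints as $Ax=b$, with $m=\sum_i m_i$ rows, and put
$$
C=\{x:Ax=b\},\qquad C_0=\ker A,\qquad p=N-m .
$$
We assume $p\ge1$. The admissible deviations of player $i$ form the space
$$
V_i=\{v\in\mathbb R^N:\ v^j=0\text{ for }j\ne i,\ \ A_iv=0\},\qquad V=\textstyle\bigoplus_iV_i .
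$$

**Definition 1.** A point $x^*\in C$ is a GNE if $J_i(x^*)\le J_i(x^*+v)$ for all $i$ and all $v\in V_i$.

Let $H$ be the Jacobian of the pseudo-gradient $[\nabla_{x^1}J_1,\dots,\nabla_{x^n}J_n]$. The game is *monotone* if $H+H^\top\succeq0$. Let $A_{\rm blk}$ be block diagonal, with $i$-th block formed by the columns of $A_i$ that multiply $x^i$. The KKT matrix of [1] is
$$
G=\begin{bmatrix}H&A_{\rm blk}^\top\\ A&0\end{bmatrix}.
$$

**Assumption 2.** The game is *regular*, that is, $G$ is invertible.

**Proposition 1.** *We have $\dim V=\dim C_0=p$, and the bilinear form $B(v,\xi)=v^\top H\xi$ on $V\times C_0$ is nondegenerate. The GNE is the unique solution of*
$$
x\in C,\qquad \partial_vJ_i(x)=0\quad(v\in V_i,\ i\in[n]). \tag{1}
$$

*Proof.* Invertibility of $G$ forces $A$ and $A_{\rm blk}$ to have rank $m$, and $V=\ker A_{\rm blk}$. If $\xi\in C_0$ and $B(V,\xi)=0$, then $H\xi+A_{\rm blk}^\top\lambda=0$ for some $\lambda$, so $\xi=0$. Hence (1) has exactly one solution. By convexity, (1) is equivalent to Definition 1. ∎

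Note that $B(v,\xi)=\partial_v\partial_\xi J_i$ for $v\in V_i$. For a subspace $U\subseteq V$ we put
$$
U^\perp=\{\xi\in C_0:B(U,\xi)=0\},\qquad \mathcal X(U)=x^*+U^\perp .
$$
Thus $\mathcal X(U)$ is the solution set of those linear combinations of the equations (1) that are indexed by $U$. Its dimension is $p-\dim U$.

From now on the constraints are fixed, and a game is a point $\mathbf J=(J_1,\dots,J_n)\in\mathcal Q^n$. The non-regular points form a proper algebraic subset. Outside it, the solution $x^*=x(\mathbf J)$ of (1) is a rational function of $\mathbf J$. Convexity will not be used again.

**Definition 2.** A *procedure* knows $A$ and $b$. It chooses *plays* $y(1),y(2),\ldots\in\mathbb R^N$ by measurable, adaptive and possibly randomized rules, and observes all values $J_i(y(t))$. A play outside $C$ is a *violation*. The procedure *solves* the game if it stops and returns $x^*$.

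We say that *almost every game needs $q$ plays* if, for every procedure and Lebesgue-almost every $\mathbf J$, the probability of solving $\mathbf J$ with fewer than $q$ plays is zero. We use the same wording for violations.

**Remark 1.** In [1] the constraints are seen only through their residuals, and communication is limited. Our lower bounds hold a fortiori in that setting. Our procedures use a coordinator who collects the observations. If the constraints are unknown, the residuals of $N+1$ additional plays determine them.

We now define the number that will count the violations. A deviation $v$ from a point of $C$ produces the residual $Av$. Let $\ell=\dim AV$. For a subspace $Z\subseteq AV$ put
$$
V(Z)=\bigoplus_i\{v\in V_i:Av\in Z\},\qquad \rho(Z)=p-\dim V(Z).
$$
So $\rho(Z)$ counts the equations (1) that cannot be tested with residuals in $Z$. Define
$$
\nu=2\ell+\min_{z_1,\dots,z_\ell}\ \sum_{j=1}^{\ell}\rho(Z_{j-1}),\qquad Z_j=\operatorname{span}(z_1,\dots,z_j), \tag{2}
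$$
where the minimum is over the ordered bases of $AV$.

## III. Zero-order Procedures and Their Limits

### A. Derivative Evaluations

**Lemma 1.** *Let $y_0,\dots,y_k$ be an affine basis of an affine space $\mathcal X$, and suppose that the costs at these points are known. For any $u\in\mathbb R^N$, the $k+2$ plays $y_0+u,\dots,y_k+u,\ y_0-u$ determine $\partial_uJ_i$ on $\mathcal X$ for every $i$.*

*Proof.* The function $\partial_uJ_i$ is affine, and
$$
\partial_uJ_i(y_a)=J_i(y_a+u)-J_i(y_a)-\tfrac12\partial_u^2J_i,\qquad
\partial_u^2J_i=J_i(y_0+u)+J_i(y_0-u)-2J_i(y_0). \qquad ∎
$$

As in [9], [10], we measure each equation only on the solution set of the earlier ones. Renewing the base points $y_a$ after every equation would double the cost, so we work in batches.

**Lemma 2.** *Let $\mathcal X(U)$ be known and have dimension $k$. Let $v_1,\dots,v_e\in\bigcup_iV_i$ be independent modulo $U$. Let $R\subseteq U^\perp$ be a known subspace of dimension $r$ with $B(v_j,R)=0$ for all $j$. Then $\mathcal X(U+\operatorname{span}(v_1,\dots,v_e))$ can be found with*
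$$
\tfrac12(k-r)^2-\tfrac12(k-r-e)^2+O(p^{3/2})
$$
*plays.*

*Proof.* Split the directions into at most $h=\lceil\sqrt p\rceil$ batches of size at most $h$. Suppose that $j$ directions have been processed. The current solution set and the remaining equations are invariant under translation by $R$. It therefore suffices to measure these equations on an affine subspace of the solution set complementary to $R$, which has dimension $k'=k-r-j$.

By Lemma 1, a batch of size $h'$ costs
$$
k'+1+h'(k'+2)=\sum_{a=0}^{h'-1}(k'-a)+O(p)
$$
plays. Summing over the batches gives the claim. ∎

### B. What a Successful Procedure Has Measured

In this subsection we give the procedure two extra powers. It receives for free the values on all $J_i$ of a fixed subspace $W_0\subseteq\mathcal Q^*$. At step $t$ it may apply any functional $q_t\in\mathcal Q^*$ to all $J_i$; a play is the case $q_t=\mathrm{ev}_{y(t)}$. Put
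$$
W_t=W_0+\operatorname{span}(q_1,\dots,q_t),\qquad
U_t=\bigoplus_i\{v\in V_i:\ D_{v,x^*}\in W_t\}.
$$
The spaces $U_t$ increase with $t$. They depend on $x^*$, so the procedure need not know them.

**Lemma 3.** *For almost every game, the following holds almost surely. If the procedure solves the game after $T$ steps, then $U_T=V$ and*
$$
u\odot\xi\in W_T\qquad\text{for all }u\in U_t,\ \ \xi\in U_{t-1}^\perp,\ \ 1\le t\le T. \tag{3}
$$

*Proof.* By Fubini's theorem we may fix the random seed. Draw $\mathbf J$ from a nondegenerate Gaussian law on $\mathcal Q^n$, which has the same null sets as Lebesgue measure. Let
$$
\mathcal K_t=\{\mathbf K\in\mathcal Q^n:\ q(K_i)=0\text{ for all }q\in W_t,\ i\in[n]\},\qquad \mathcal S_t=\mathbf J+\mathcal K_t .
$$
The affine space $\mathcal S_t$ consists of the games consistent with the data up to step $t$. Each $q_t$ is determined by the earlier data. By induction, the conditional law of $\mathbf J$ after step $t$ is therefore a nondegenerate Gaussian law on $\mathcal S_t$.

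*The directions in which the solution can still move.* Differentiating (1) along $\mathbf K$ shows that $\xi=dx_{\mathbf J}(\mathbf K)\in C_0$ satisfies
$$
B(v,\xi)=-\sum_iD_{v_i,x^*}(K_i)\qquad\text{for all }v=\textstyle\sum_iv_i,\ v_i\in V_i .
$$
The components of $\mathbf K\in\mathcal K_t$ vary independently. Hence the right side vanishes on $\mathcal K_t$ exactly when every $D_{v_i,x^*}$ lies in $W_t$, that is, when $v\in U_t$. Since $B$ is nondegenerate,
$$
dx_{\mathbf J}(\mathcal K_t)=U_t^\perp . \tag{4}
$$

*The last step.* The decision to stop at step $T$ and the output are determined by the data. A nonconstant rational map on $\mathcal S_T$ takes any given value only on a null set. So, almost surely on success, $x(\cdot)$ is constant on the regular part of $\mathcal S_T$. By (4), $U_T=V$.

*The earlier steps.* Fix $t\ge1$ and $i$, and condition on the data up to step $t-1$. This fixes both $\mathcal S_{t-1}$ and $W_t$. The linear map
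$$
L(\mathbf J'):V_i\to\mathcal Q^*/W_t,\qquad v\mapsto D_{v,x(\mathbf J')}+W_t,
$$
depends rationally on $\mathbf J'\in\mathcal S_{t-1}$. Its rank is maximal outside a proper algebraic subset. Almost surely, then, the rank is constant near $\mathbf J$ in $\mathcal S_{t-1}$, and the kernel varies smoothly there.

Let $u\in U_t\cap V_i=\ker L(\mathbf J)$ and $\xi\in U_{t-1}^\perp$. By (4), $\xi=dx_{\mathbf J}(\mathbf K)$ for some $\mathbf K\in\mathcal K_{t-1}$. Choose a smooth curve $u(\tau)\in\ker L(\mathbf J+\tau\mathbf K)$ with $u(0)=u$. For small $\tau$, the functional $D_{u(\tau),\,x(\mathbf J+\tau\mathbf K)}$ lies in the fixed space $W_t$. So does its derivative at $\tau=0$, which equals
$$
D_{u'(0),x^*}+u\odot\xi .
$$
The first term lies in $W_T$, because $u'(0)\in V_i$ and $U_T=V$. Hence $u\odot\xi\in W_T$, and (3) follows by linearity in $u$. Only countably many null sets were discarded. ∎

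### C. Algorithm and Main Result

**Algorithm 1** (learning with the fewest violations).

**Input:** a basis $z_1,\dots,z_\ell$ attaining the minimum in (2), and vectors $u_j\in V$ with $Au_j=z_j$.

1. Interpolate all costs on $C$ by feasible plays. Compute $\mathcal X_0=\mathcal X(V(Z_0))$.
2. For $j=1,\dots,\ell$, apply Lemma 1 to $\mathcal X_{j-1}$ and $u_j$. Compute $\mathcal X_j=\mathcal X(V(Z_j))$.
3. Return the single point of $\mathcal X_\ell$.

**Theorem 1.** *Algorithm 1 solves every regular game with exactly $\nu$ violations. Almost every game needs $\nu$ violations, however many feasible plays are made.*

*Proof. Upper bound.* After step 1, the functions $J_i$ and $\partial_\xi J_i$, $\xi\in C_0$, are known on $C$. Since $V(Z_0)\subseteq C_0$, this determines $\mathcal X_0$.

The sets $\mathcal X_j$ decrease, so after round $j$ the derivatives along $u_1,\dots,u_j$ are all known on $\mathcal X_{j-1}$. Every $v\in V(Z_j)$ lies in $C_0+\operatorname{span}(u_1,\dots,u_j)$. Hence $\mathcal X_j$ can be computed. Round $j$ makes $\dim\mathcal X_{j-1}+2=\rho(Z_{j-1})+2$ violations, and $\mathcal X_\ell=\{x^*\}$.

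*Lower bound.* Apply Lemma 3 with $W_0=\operatorname{span}\{\mathrm{ev}_y:y\in C\}$. Let $\mathcal I\subseteq\mathcal Q$ be the space of quadratics that vanish on $C$. Since $W_0$ vanishes on $\mathcal I$, the number of violations is at least the dimension of the restriction of $W_T$ to $\mathcal I$. With $g(y)=Ay-b$, the space $\mathcal I$ contains
$$
\mathcal I_1=\{g(y)^\top\Lambda y\},\qquad \mathcal I_2=\{\alpha^\top g(y)\},\qquad \mathcal I_3=\{g(y)^\top\Theta\, g(y)\},
$$
where the matrices $\Lambda,\Theta$ and the vector $\alpha$ are arbitrary.

On $\mathcal I_2$ the functional $D_{v,x^*}$ takes the value $\alpha^\top Av$, so $AU_0=0$. Also $AU_T=AV$. Choose a basis $z_1,\dots,z_\ell$ of $AV$ such that each $AU_t$ is spanned by an initial segment, and let $Z_j=\operatorname{span}(z_1,\dots,z_j)$. Let $t_j\ge1$ be the first time at which $z_j\in AU_t$, and write $z_j=Au_j$ with $u_j\in U_{t_j}$.

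We have $AU_{t_j-1}\subseteq Z_{j-1}$, and $U_{t_j-1}$ is a direct sum of subspaces of the $V_i$. Thus $U_{t_j-1}\subseteq V(Z_{j-1})$, which gives
$$
\dim U_{t_j-1}^\perp\ge\rho(Z_{j-1}).
$$
We now exhibit three groups of functionals in $W_T$.

1. The functionals $u_j\odot\xi$, where $j\in[\ell]$ and $\xi$ runs through a basis of $U_{t_j-1}^\perp$, lie in $W_T$ by (3). Since $A\xi=0$, they vanish on $\mathcal I_2$ and $\mathcal I_3$. On $\mathcal I_1$ they take the values $z_j^\top\Lambda\xi$, so they are independent there. Their number is at least $\sum_j\rho(Z_{j-1})\ge\nu-2\ell$.
2. The $\ell$ functionals $D_{u_j,x^*}$ lie in $W_T$ because $U_T=V$. They vanish on $\mathcal I_3$, since $g(x^*)=0$, and are independent on $\mathcal I_2$.
3. Restricting the second group to $\mathcal I_2$ shows that the residuals of the plays span a space containing $AV$. So some $\ell$ plays have independent residuals. The evaluations at these plays are independent on $\mathcal I_3$.

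Testing a linear relation first on $\mathcal I_3$, then on $\mathcal I_2$, then on $\mathcal I_1$ shows that all these functionals are independent on $\mathcal I$. There are at least $\nu$ of them. ∎

**Remark 2.** Suppose that the spaces $AV_i$ are independent. Then $\rho(Z)\ge\ell-\dim Z$, with equality when $Z$ is spanned by vectors from the $AV_i$. Hence
$$
\nu=\ell(\ell+5)/2 .
$$
This always applies for $n=2$, because $AV_1$ and $AV_2$ are supported on disjoint coordinates. For two players with generic constraints and $m\le\min(d_1,d_2)$, we have $\ell=m$.

**Remark 3.** With more players, one violation can inform several of them, and the order in (2) matters. Let player 1 hold all constraints, in the form $x^1+\sum_{i\ge2}a_ix^i=b$, and let the other actions be scalar. Then $\rho(Z)$ is the number of $a_i$ outside $Z$. So $\nu-2\ell$ is the minimum, over the orderings of the $a_i$, of the sum of the ranks of all initial segments. Computing this minimum is NP-hard already for graphic matroids [12]. A much simpler general formula than (2) is therefore unlikely.

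### D. The Total Number of Plays

For a game $\mathbf J$, let $w$ be the largest integer not exceeding $p/2$ such that $B$ vanishes on $R\times R$ for some $w$-dimensional subspace $R\subseteq V\cap C_0$. Almost every monotone game has $H+H^\top\succ0$, and hence $w=0$.

**Theorem 2.** *There is a deterministic procedure that solves every regular game with $p^2/2+O(p^{3/2})$ plays, and with $\binom{p+2}{2}$ plays if $\ell=0$. Almost every game needs*
$$
\binom{p+2}{2}-w(p-w) \tag{5}
$$
*plays. In particular, almost every game needs more than $p^2/4$ plays, and almost every monotone game needs $\binom{p+2}{2}$.*

*Proof.* The first bound is Lemma 2 with $U=R=0$ and $e=p$. If $\ell=0$, then $V=C_0$, and interpolation on $C$ suffices.

For the lower bound apply Lemma 3 with $W_0=0$, so that $U_0=0$. Choose a basis $u_1,\dots,u_p$ of $V$ such that each $U_t$ is spanned by an initial segment. Put $L_k=\operatorname{span}(u_1,\dots,u_k)$. If $t$ is the first time at which $u_{k+1}\in U_t$, then $U_{t-1}\subseteq L_k$. By (3), $W_T$ contains
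$$
\Sigma=\sum_{k=0}^{p-1}u_{k+1}\odot L_k^\perp .
$$

Consider the quadratics that are invariant under translation by $L_k$. The summands with index below $k$ vanish on them. The functional $u_{k+1}\odot\xi$ vanishes on all of them only if $\xi\in L_k$. Indeed, otherwise we can take the square of a linear form that vanishes on $L_k$ but not at $u_{k+1}$ or $\xi$. So the summand with index $k$ adds at least $p-k-\dim(L_k\cap L_k^\perp)$ dimensions.

The form $B$ vanishes on $L_k\cap L_k^\perp$, so this space has dimension at most $\min(k,p-k,w)$. Since $\sum_{k=0}^{p-1}\min(k,p-k,w)=w(p-w)$, we obtain
$$
\dim\Sigma\ge p(p+1)/2-w(p-w).
$$

The space $\Sigma$ vanishes on affine functions, so the functionals $D_{v,x^*}$, $v\in V$, add $p$ further dimensions to $W_T$. All of these vanish on constants, so the evaluation at any play adds one more. As $T\ge\dim W_T$, this proves (5). ∎

**Remark 4.** For almost every monotone game without constraints, the proof gives $W_T=\mathcal Q^*$. Whoever has found the equilibrium can then reconstruct every coefficient of every cost. This includes the terms of $J_i$ that do not involve $x^i$ and have no effect on the equilibrium.

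The term $w(p-w)$ in (5) reflects a real saving. To realize it, we use directions on which $B$ vanishes. In conjugate gradient methods such directions cause a breakdown, which Luenberger [11] repairs with hyperbolic pairs. We create them on purpose, because one measured equation then removes two unknowns.

**Theorem 3.** *Suppose that there are no constraints, so that $p=N$.*

*(a) Fix signs $\epsilon_i=\pm1$ and a splitting $\mathbb R^N=E_+\oplus E_-$ with dimensions $N_\pm$. Consider the games $J_i=\epsilon_iP$, where the Hessian of $P\in\mathcal Q$ is positive definite on $E_+$ and negative definite on $E_-$. One deterministic procedure solves all of them with*
$$
\tfrac12\,(N_+^2+N_-^2)+O(N^{3/2})
$$
*plays. Almost every such $P$ needs $\binom{N+2}{2}-N_+N_->\tfrac12(N_+^2+N_-^2)$ plays.*

*(b) Let $n=2$ and $d_1=d_2$. There is a nonempty open subset of $\mathcal Q^2$, consisting of games that satisfy Assumptions 1 and 2, on which one deterministic procedure succeeds with $\tfrac49N^2+O(N^{3/2})$ plays.*

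*Proof of (a).* A play reveals only $P(y)$, and (1) reads $\nabla P(x)=0$. We may therefore treat the game as having a single player with cost $P$, so that $B$ is the Hessian form of $P$. This form has signature $(N_+,N_-)$. Assume $N_-\le N_+$, changing the sign of $P$ if necessary.

A subspace on which $B$ vanishes meets $E_+$ only in $0$. Hence $w\le N_-$, and (5) gives the lower bound.

For the upper bound we maintain a subspace $R$ with $R\subseteq R^\perp$ and with $\mathcal X(R)$ known. We start from $R=0$, and write $r=\dim R$ and $h=\lceil\sqrt N\rceil$.

*Enlarging $R$.* While $r<N_-$, put $h'=\min(h,N_--r)$. The known spaces $E_\pm\cap R^\perp$ have dimensions at least $N_\pm-r\ge h'$. Choose an $h'$-dimensional subspace of each, let $F$ be their sum, and interpolate $P$ on $F$ with $O(N)$ plays.

On $F$ the form $B$ has signature $(h',h')$, so we can compute an $h'$-dimensional subspace $R'\subseteq F$ on which it vanishes. Since $F\subseteq R^\perp$ is nondegenerate, $F\cap R=0$, and $B$ vanishes on $R\oplus R'$.

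For $u\in R'$, the function $\partial_uP$ is constant along $R$. Apply Lemma 1 to a basis of $R'$, on an affine subspace of $\mathcal X(R)$ complementary to $R$. This subspace has dimension $N-2r$, so we obtain $\mathcal X(R\oplus R')$ with $h'(N-2r)+O(N)$ plays. Replace $R$ by $R\oplus R'$. All these rounds together cost
$$
\sum_{r=0}^{N_--1}(N-2r)+O(N^{3/2})=N_+N_-+O(N^{3/2})
$$
plays.

*The remaining block.* On $\mathcal X(R)$, the function $P$ is constant along $R$. Interpolation on a complementary subspace, now of dimension $N_+-N_-$, determines $P$ on $\mathcal X(R)$ with $\frac12(N_+-N_-)^2+O(N)$ plays. Compute a stationary point $y$ of this restriction. Then $y-x^*\in(R^\perp)^\perp=R$.

*Back substitution.* Let $F_a$ and $R'_a$ be the spaces used in round $a$. Suppose that $y-x^*=\eta_1+\dots+\eta_a$ with $\eta_c\in R_c'$. The space $F_a$ is $B$-orthogonal to the earlier $R'_c$, so
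$$
\partial_fP(y)=B(f,y-x^*)=B(f,\eta_a)\qquad(f\in F_a).
$$
The form $B$ is known and nondegenerate on $F_a$. Hence central differences along a basis of $F_a$ determine $\eta_a$. Subtract it from $y$ and continue with round $a-1$. After $O(N)$ plays in all, $y=x^*$.

The total count is as claimed, since $N_+N_-+\frac12(N_+-N_-)^2=\frac12(N_+^2+N_-^2)$. ∎

*Proof of (b).* We may assume $N\ge9$. Let $k=\lfloor N/9\rfloor$. Let $F_1$ be spanned by the first $k$ coordinates of player 1, and $F_2$ by the first $2k$ coordinates of player 2. Consider the regular games, strictly convex in the own actions, for which the submatrix of $H$ on $F=F_1\oplus F_2$ is sufficiently close to
$$
\begin{bmatrix}I&I&0\\ I&I&0\\ -I&0&I\end{bmatrix}.
$$
They form an open set. It is nonempty because the own-action blocks of this matrix are identities and regular games are dense.

Interpolate both costs on $F$, using $\frac92k^2+O(N)$ plays. Let $S$ be the Schur complement of the $F_1$ block in the submatrix. Consider the equation
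$$
[\,I\ \ Y^\top]\;S\begin{bmatrix}I\\ Y\end{bmatrix}=0,\qquad Y\in\mathbb R^{k\times k}.
$$
For the displayed matrix it reads $Y^\top+Y^\top Y=0$, and its derivative at $Y=0$ is invertible. By the implicit function theorem it has a solution $Y$ for all nearby matrices.

Let $U$ be the sum of $F_1$ and the graph of $Y$ in $F_2$. Then $\dim U=2k$ and $B$ has rank $k$ on $U\times U$. So $R=U\cap U^\perp$ is a known space of dimension $k$.

For $u\in U$, the affine functions $\partial_uJ_i$ are already known on $F$. Lemma 1, applied on a linear complement of $F$, determines them everywhere with $2k(N-3k)+O(N)$ plays. This yields $\mathcal X(U)$. Since $R\subseteq U$, it also yields $B(v,\xi)$ for all $v\in V$ and $\xi\in R$.

For each $i$, the space $\{v\in V_i:B(v,R)=0\}$ has dimension at least $N/2-k$ and contains the $k$-dimensional space $U\cap V_i$. So Lemma 2 applies with $r=k$ and $e=N-4k$, at the cost $\frac12(N-3k)^2-\frac12k^2+O(N^{3/2})$. By Lemma 2 with $R=0$, the last $2k$ equations cost $2k^2+O(N^{3/2})$. The sum of the four costs is
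$$
\tfrac12N^2-kN+\tfrac92k^2+O(N^{3/2})=\tfrac49N^2+O(N^{3/2}). \qquad ∎
$$

**Remark 5.** Part (a) covers all strictly convex–concave zero-sum games, with $E_\pm$ the two action spaces. It also covers non-monotone games with a common cost. For instance, let $P$ be close to
$$
\tfrac12\|x^1\|^2+\tfrac12\|x^2\|^2+c\,\langle x^1,x^2\rangle .
$$
For $0<c<1$ the game is monotone and takes about $N^2/2$ plays. For $c>1$ it is non-monotone, and $E_\pm=\{x^1=\pm x^2\}$ gives about $N^2/4$.

The counts change little if high accuracy replaces exactness. Let $\mathcal O$ be a compact set of regular games with positive measure. Call a procedure *$\varepsilon$-accurate* if, on every game in $\mathcal O$, it returns a point within $\varepsilon$ of $x^*$ with probability at least $1/2$.

**Proposition 2.** *For all sufficiently small $\varepsilon>0$, the least worst-case number of violations of an $\varepsilon$-accurate procedure is $\nu-\ell$. If the games in $\mathcal O$ are monotone, such a procedure makes at least $\binom{p+2}{2}-1$ plays in the worst case.*

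The proof is in the Appendix. It gives no explicit threshold for $\varepsilon$.

## IV. A Numerical Example

We take the two-player game of [1, Section IV]. Player 1 controls $(x_1,x_2)$ under the constraints $x_1+x_3=4$ and $x_1+x_2=3$. Player 2 controls $(x_3,x_4)$ under $x_1+x_2+x_3+x_4=10$ and has the cost
$$
J_2=\tfrac72\|x\|^2-\tfrac72x_1x_3+x_1x_4+x_2x_3-8x_1-17x_2-17x_3-29x_4 .
$$
The feasible set is the line $y_s=(s,\,3-s,\,4-s,\,3+s)$. We have $V_1=0$, and $V_2$ is spanned by $u=(0,0,1,-1)$, which breaks the first constraint of player 1. Thus $p=\ell=1$ and $\nu=3$.

Feasible plays give $J_2(y_0)=-75$ and $J_2(y_1)=-104.5$. The three violations give
$$
J_2(y_0+u)=-46,\qquad J_2(y_0-u)=-90,\qquad J_2(y_1+u)=-95 .
$$
Lemma 1 yields $\partial_uJ_2(y_s)=22-19.5\,s$, so $x^*=\frac1{39}(44,73,112,161)$. By Theorem 1, two violations fail for almost every choice of costs.

The point $y_1=(1,2,3,4)$ reported in [1] has $\partial_uJ_2=2.5$ for the printed data, which suggests a misprint there.

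## V. Conclusion

For regular quadratic games with individual equality constraints and exact cost values, the number of unavoidable violations is given by (2). The total number of plays is asymptotically $p^2/2$ in the worst case, and monotone games attain it.

Two gaps remain. We do not know whether the terms of order $p^{3/2}$ are necessary. For unconstrained two-player general-sum games with equal action dimensions, the best leading constant achievable on an open set lies between $1/4$ and $4/9$, and we have not determined it.

## Appendix: Proof of Proposition 2

*Upper bound.* In Algorithm 1, replace $u_j$ by $\tau u_j$ and omit the $\ell$ plays $y_0-\tau u_j$. In place of $\partial_{u_j}J_i(y)$ use
$$
\frac{J_i(y+\tau u_j)-J_i(y)}{\tau}=\partial_{u_j}J_i(y)+\frac\tau2\,\partial^2_{u_j}J_i .
$$
The algorithm then solves (1) with only the constant terms changed, by amounts proportional to $\tau$. Its error tends to zero with $\tau$, uniformly on $\mathcal O$.

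*Lower bounds.* Allow arbitrary functionals as in Section III-B, with $W_0$ as in the proof of Theorem 1 or Theorem 2, respectively. Those proofs use that queries are evaluations only for the last $\ell$ dimensions and the last dimension, respectively. Fix $T<\nu-\ell$ in the first case and $T<\binom{p+2}{2}-1$ in the second. Then $T$ such queries solve only a null set of games in $\mathcal O$. In the first case, feasible plays can be simulated from the free data and cost nothing.

Give $\mathcal Q$ an inner product, identify it with $\mathcal Q^*$, and draw $\mathbf J$ from the standard Gaussian law. For $\varepsilon\ge0$, let $\pi(\varepsilon)$ be the supremum, over procedures with $T$ queries and output $\hat x$, of
$$
\Pr\big[\mathbf J\in\mathcal O,\ \|\hat x-x(\mathbf J)\|\le\varepsilon\big].
$$
This is a finite-horizon control problem. Its state is $W_t$ together with the projections of the $J_i$ onto $W_t$. Without loss, a query is a unit vector $q\perp W_t$, and it adds independent standard Gaussian multiples of $q$ to these projections. The output may be restricted to the compact convex hull of $x(\mathcal O)$.

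The transitions are continuous and the success event is closed. By Fatou's lemma, Gaussian averaging preserves upper semicontinuity of bounded functions. Maximizing an upper semicontinuous function over the actions also preserves it, and admits a Borel maximizer, when the actions lie in a compact set and the admissible state–action pairs form a closed set [13, Proposition 7.33].

By backward induction, the value functions are upper semicontinuous in the state and $\varepsilon$ jointly, and an optimal Borel procedure exists. Hence $\pi(0)=0$, and $\pi(\varepsilon)\to0$ as $\varepsilon\to0$. An $\varepsilon$-accurate procedure with budget $T$ would give $\pi(\varepsilon)\ge\frac12\Pr[\mathbf J\in\mathcal O]>0$, which is impossible for small $\varepsilon$. ∎
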